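# Convergence rates of excess probabilities and asymptotic ellipticity

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a random vector in $\mathbb R^d$, $d\ge2$, whose law charges no hyperplane. For light tails, the excess probabilities $P(Y\le y\mid X>x)$ of two linear combinations $X,Y$ of $Z$ are commonly approximated by means of a Gauss–exponential law. Let $\Delta(t)$ be the error of the best such approximation, in the worst case over all $X$, $Y$, $y$ and all events $\{X>x\}$ of probability at most $e^{-t}$. We show that $\Delta(t)$ is never $o(1/t)$. If $Z$ is unbounded and $\int\Delta^2<\infty$, then the extreme quantiles of its linear combinations are uniformly equivalent to support functions of centered ellipsoids. If moreover $\int\Delta^{3/2}<\infty$, these ellipsoids have a fixed shape. No density or polar representation is assumed, and examples show that all three exponents are sharp.

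## 1. Introduction

Let $Z$ be a vector of asset returns, and let $X$ and $Y$ be two portfolios, that is, two linear combinations of its components. The effect on $Y$ of an extreme move of $X$ is described by $\theta(x,y)=P(Y\le y\mid X>x)$. When $x$ lies beyond the data, $\theta$ is replaced by an asymptotic approximation, whose error remains however well its parameters are estimated.

For light tails, the standard approximation treats the excess of $X$ as exponential and $Y$ as Gaussian. This limit was found for spherical and elliptical laws by Eddy and Gale [7], Berman [5] and Abdous *et al.* [1]. Balkema and Embrechts [4], who call it the Gauss–exponential law, obtained it for many densities with smooth convex level sets. The limit therefore does not single out elliptical models.

Less is known about its accuracy. Consider a standardized elliptical pair with correlation $\rho$, whose radial tail is exponential on the scale $\psi(x)$ up to an error $\chi(x)$. Abdous, Fougères, Ghoudi and Soulier [2] proved that, locally uniformly in $z$,
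$$P\Big(Y\le\rho x+\rho\psi(x)+z\sqrt{(1-\rho^2)x\psi(x)}\ \Big|\ X>x\Big)=\Phi(z)+O\Big(\chi(x)+\frac{\psi(x)}x\Big).\tag{1}$$
The shift $\rho\psi(x)$ removes an error of order $\sqrt{\psi(x)/x}$. For the usual Weibull-type tails and $P(X>x)=e^{-t}$, the rate improves from $t^{-1/2}$ to $t^{-1}$. Those authors closed by suggesting that their methods might serve outside the elliptical family. Fougères and Soulier [8] then studied a correction for polar models. Rates for particular copulas, under a different normalization, are given by Heffernan and Tawn [9] and Lugrin *et al.* [13].

All these results start from a model and derive a rate. This paper goes in the opposite direction and asks what a rate, holding for all portfolios, says about the law. For an unbounded vector charging no hyperplane, an error $O(t^{-a})$

- is compatible with every smooth, positively curved shape of the extreme contours if $a\le1/2$;
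- forces asymptotically ellipsoidal contours if $a>1/2$, though the ellipsoids may rotate forever if $a\le2/3$;
- forces a single limiting ellipsoid if $a>2/3$;
- is impossible if $a>1$.

Thus no law improves on the order $t^{-1}$ of elliptical models. Among unbounded laws, the gain achieved in (1) can hold uniformly only for asymptotically elliptical ones. We know of no earlier lower bound valid for all laws, nor of an earlier converse to (1).

The proof compares the approximations on overlapping halfspaces, using the symmetries of the limit as in [4]. It shows that the contours approximately follow the affine normal flow (Andrews [3]) backward in time. The exact compact solutions that exist for all negative times are ellipsoids; see Loftin and Tsui [12], Chen [6] and Ivaki [10]. Our contours need not be smooth, and at some levels they need not follow the flow at all, so those theorems do not apply. We do borrow from [10] the use of the area product and of Petty's characterization of ellipses [14].

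Section 2 states the results, with remarks and examples. Section 3 describes the geometry of the extreme contours, and Section 4 concludes. All proofs are in the Appendix.

## 2. Asymptotic approximation

Throughout, $Z$ takes values in $\mathbb R^d$, $d\ge2$, and its law $\mu$ gives zero mass to every hyperplane. The *level* of a closed halfspace $H$ is $-\log\mu(H)$.

Let $U$ be standard normal in $\mathbb R^{d-1}$ and let $V$ be an independent standard exponential variable. Put $H_+=\mathbb R^{d-1}\times[0,\infty)$. A *Gauss–exponential law on $H$* is the law of $\alpha(U,V)$, where $\alpha$ is an affine bijection with $\alpha(H_+)=H$. Define
$$\delta(H)=\inf_\alpha\sup_J\big|P(Z\in J\mid Z\in H)-P(\alpha(U,V)\in J)\big|,\tag{2}$$
where $J$ ranges over all halfspaces, and
$$\Delta(t)=\sup\{\delta(H):0<\mu(H)\le e^{-t}\}.$$
For $H=\{X\ge x\}$ and $J=\{Y\le y\}$, the first probability in (2) is $\theta(x,y)$. The infimum allows the best norming constants to be chosen separately for each $H$. The distance used is weaker than total variation.

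For $u\ne0$ and $t>0$, write
$$q_t(u)=\inf\{x:P(u^\top Z>x)\le e^{-t}\},\qquad h_t(u)=\int_0^\infty q_{t+s}(u)e^{-s}\,ds,\qquad\psi_t=h_t-q_t.$$
These are the quantile, the expected shortfall and the mean excess of the portfolio $u$. They are finite if $\Delta(t)\to0$, by Lemma 2 below. The analogue of $\psi(x)/x$ is
$$\omega(t)=\inf_{u\ne0}\frac{\psi_t(u)}{q_t(u)+q_t(-u)}.$$

### 2.1. Main results

**Theorem 1.** *There is an absolute constant $c_0>0$ such that every law on $\mathbb R^d$, $d\ge2$, charging no hyperplane satisfies*
$$\liminf_{T\to\infty}\frac1{\log T}\int_0^T\Delta(t)\,dt\ge c_0.$$
*In particular, $\limsup_{t\to\infty}t\Delta(t)\ge c_0$.*

**Theorem 2.** *Let $Z$ be unbounded and charge no hyperplane. Assume that either*

(a) *$\int_0^\infty\Delta(t)^2dt<\infty$, or*

(b) *$\Delta(t)\to0$ and $\Delta(t)=o(\sqrt{\omega(t)})$.*

*Then there are positive definite matrices $\Sigma_t$ such that*
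$$\lim_{t\to\infty}\ \sup_{u\ne0}\Big|\frac{q_t(u)}{\sqrt{u^\top\Sigma_tu}}-1\Big|=0.\tag{3}$$

**Theorem 3.** *Let $Z$ be unbounded and charge no hyperplane. If $\int_0^\infty\Delta(t)^{3/2}dt<\infty$, then (3) holds with $\Sigma_t=x_t^2\Sigma$, for some scalars $x_t$ and a fixed positive definite matrix $\Sigma$.*

### 2.2. Remarks and examples

**Remark 1.** Under a Gauss–exponential law, $Y$ has the form $m+\sigma U_1+bV$. Take $m=\rho x$, $\sigma^2=(1-\rho^2)x\psi(x)$ and $b=\rho\psi(x)$. This gives the approximation (1) up to $O(\psi(x)/x)$. Condition (b) thus asks, uniformly over portfolios, for the kind of improvement that (1) provides.

**Remark 2.** The vector $E(Z\mid u^\top Z\ge q_t(u))$ is a subgradient of $h_t$ at $u$. Under Theorem 3, $h_t(u)/x_t\to\sqrt{u^\top\Sigma u}$, so the rescaled subgradients converge. For $X=u^\top Z$ and $Y=v^\top Z$, this gives $E(Y\mid X>x)/x\to u^\top\Sigma v/u^\top\Sigma u$. One matrix then governs the extreme regression slopes of all pairs of portfolios.

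**Remark 3.** Taking all conditioning directions is essential. If $X$ is exponential and $Y$ is an independent normal variable, then $\delta(\{X\ge x\})=0$ for all $x\ge0$. Note also that $J$ may be parallel to $H$. Hence $\delta$ includes the error of the exponential approximation of $X$, just as (1) includes $\chi$.

For the examples, let $K$ be a convex body with the origin in its interior and a smooth boundary of positive curvature. Let $\nu_K$ be its gauge. Let $\mathcal R(\phi)$ be the rotation of angle $\phi$ in the first two coordinates, and put
$$\nu_\star(z)=\big|\operatorname{diag}(2,1,\dots,1)\,\mathcal R(\log\log(3+|z|))\,z\big|.$$

**Table 1.** Densities proportional to $\exp\{-g(\nu(z))\}$, with $\beta>0$

| Line | $\nu(z)$ | $g(x)$ | $\Delta(t)$ | Extreme contours |
|---|---|---|---|---|
| 1 | $\sqrt{z^\top\Sigma^{-1}z}$ | $x^\beta$ | $O(t^{-1})$ | fixed ellipsoid |
| 2 | $\nu_\star(z)$ | $\log^3(1+x)$ | $O(t^{-2/3})$ | rotating ellipsoids |
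| 3 | $\nu_K(z)$ | $x^\beta$ | $O(t^{-1/2})$ | shape of $K$ |
| 4 | $\nu_K(z)$ | $1/(1-x)$, $x<1$ | $O(t^{-1})$ | $K$, bounded support |

**Proposition 1.** *The rates in Table 1 hold, even in total variation. In each case, for some $x_t$, the function $q_t$ is uniformly equivalent to the support function of $\{\nu\le x_t\}$. On line 3, $\omega(t)\asymp1/t$.*

Line 1 attains the order in Theorem 1. Line 3 shows that in Theorem 2 the exponent $2$ cannot be increased and $o$ cannot be replaced by $O$. Line 2 shows that the exponent $3/2$ cannot be increased. Line 4 shows that unboundedness is needed.

## 3. Geometry of the extreme contours

The image of a Gauss–exponential law on $\Pi^{-1}(H)$ under a linear surjection $\Pi:\mathbb R^d\to\mathbb R^2$ is a Gauss–exponential law on $H$. Projecting $Z$ therefore cannot increase $\Delta$, and in this section $d=2$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

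An *$\varepsilon$-chart* of $H$ is an orientation preserving $\alpha$ for which the supremum in (2) is at most $\varepsilon$. One exists if $\delta(H)<\varepsilon$, since $U$ is symmetric. Write
$$\alpha^{-1}(z)=\big(\eta^\top(z-z_0),\ \xi^\top(z-z_0)\big),\qquad\xi_\lambda=\xi+\lambda\eta,\qquad w=1/\det(\eta,\xi)>0.$$
Thus $\xi$ is an inner normal of $H$, and $w$ is the Jacobian of $\alpha$.

**Lemma 1.** *There is an absolute $\varepsilon_*>0$ with the following property. Let $\alpha$ be an $\varepsilon$-chart of a halfplane of level $t\ge3$, where $\Delta(t-3)<\varepsilon\le\varepsilon_*$. For $|\lambda|,|s|\le2$, the halfplane*
$$H'=\{z:\xi_\lambda^\top(z-z_0)\ge\lambda^2/2+s\}$$
*has level $t+s+O(\varepsilon)$. Every $\varepsilon$-chart of $H'$ satisfies, with scalar error terms,*
$$\xi'=(1+O(\varepsilon))\xi_\lambda,\qquad\eta'=(1+O(\varepsilon))\eta+O(\varepsilon)\xi,\qquad w'=(1+O(\varepsilon))w.\tag{4}$$

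Assume now that $\Delta(t)\to0$. Fix a nonincreasing sequence $\varepsilon_n\to0$ with $\varepsilon_n>\Delta(n-3)$. Let $\mathcal C_n$ be the set of $\varepsilon_n$-charts of halfplanes of level exactly $n$, and put $\dot h_n=h_{n+1}-h_n$.

When $Z$ is integrable, $h_t$ is the support function of the zonoid region
$$K_t=\{e^tE[Zf(Z)]:0\le f\le1,\ Ef(Z)=e^{-t}\}$$
of Koshevoy and Mosler [11]. These convex bodies increase with $t$ and contain $EZ$ in their interiors.

**Lemma 2.** *The vector $Z$ is integrable. For large $n$, $\alpha\in\mathcal C_n$, $|\lambda|\le2$ and $0\le s\le4$,*
$$q_{n+s}(\xi_\lambda)=\xi_\lambda^\top z_0+\lambda^2/2+s+O(\varepsilon_n),\qquad\psi_{n+s}(\xi_\lambda)=1+O(\varepsilon_n).\tag{5}$$
*If the origin is interior to some $K_{n_0}$, then $\dot h_n/h_n\to0$ and $q_t/h_{\lfloor t\rfloor}\to1$, uniformly in $u$.*

We identify positively homogeneous functions with functions of the angle $\vartheta$. For a convex body with support function $h$, let $S=h+h''$ be its length measure. Its area is $A=\frac12\int h\,dS$; see [15]. For $K_n$ we write $S_n$ and $A_n$, denote the perimeter by $L_n$, and put $a_n=\log(A_{n+1}/A_n)$. Finally, $\|f\|_L$ is the sum of the supremum norm and the Lipschitz constant of $f$.

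**Lemma 3.** *For large $n$, write $\varepsilon=\varepsilon_n$. In any linear coordinates, there are an integer $N=N_n\ge c\varepsilon^{-1/2}$ and piecewise continuous functions $r,w$ on the circle, bounded away from $0$ and $\infty$, such that, with $W=\max w$,*
$$\dot h_n=(1+O(\varepsilon))\,w^{2/3}r^{-1/3},\qquad\log(w/W)=O(N\varepsilon),\tag{6}$$
$$\Big|\int f\,dS_n-\int fr\,d\vartheta\Big|\le C\sqrt\varepsilon\,L_n\|f\|_L,\tag{7}$$
$$a_n=\frac{1+O(\sqrt\varepsilon)}{A_n}\int(wr)^{2/3}d\vartheta\ \le\ C(W/A_n)^{2/3}\ \le\ C'(N^{-2}+\varepsilon^2).\tag{8}$$
*In fixed coordinates, $N_n\le C_Z\exp(C\sum_{k<n}\varepsilon_k)$, where $C_Z$ does not depend on $n$.*

By (7), $r$ acts as the radius of curvature of $K_n$. When $N\varepsilon$ is small, (6) says that the boundary moves outward at a speed proportional to $r^{-1/3}$. This is the reversed affine normal flow. When $N\varepsilon$ is not small, (8) says that the area grows only by a factor $1+O(\varepsilon^2)$. This explains the exponent in Theorem 2.

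For a convex body $K$ with the origin in its interior, let $A^*=\frac12\int h^{-2}d\vartheta$ be the area of its polar body. Define the probability measures
$$\sigma=\frac{h\,dS}{2A},\qquad\sigma^*=\frac{h^{-2}d\vartheta}{2A^*}.$$
Let $D(K)$ be the infimum of $\log s$ over all $s$ and all centered ellipses $E$ with $E\subset K\subset sE$. Say that $K$ is in *John position* if it lies between two concentric discs of radii $1$ and $2$. This can always be achieved by a linear map [15].

**Lemma 4.** *For each $\tau>0$ there is $c_\tau>0$ such that, if $K$ is in John position and $D(K)\ge\tau$, then $|\sigma(f)-\sigma^*(f)|\ge c_\tau$ for some $f$ with $\|f\|_L\le1$.*

## 4. Concluding remarks

Any procedure that fits a Gauss–exponential law on $H$ makes an error of at least $\delta(H)$, whatever the sample size. Theorem 1 therefore limits all such procedures. Theorem 2 and Proposition 1 describe what happens outside the elliptical family. For the densities on line 3, the approximation has accuracy $O(t^{-1/2})$, and no choice of norming constants improves this to $o(t^{-1/2})$ uniformly unless $K$ is a centered ellipsoid.

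Theorem 1 bounds an average of $\Delta$, not each of its values. The ellipticity in (3) is a first order property of quantiles. Nonlinear normalizations and penultimate families with a shape parameter are not covered.

## Appendix

**Proof of Lemma 1.** Let $f$ be smooth with compact support, and let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Fourier inversion gives
$$f(z)=\int_0^\pi f_\vartheta(e_\vartheta^\top z)\,d\vartheta,\qquad f_\vartheta(x)=\frac1{4\pi^2}\int_{\mathbb R}|k|\hat f(ke_\vartheta)e^{ikx}dk.$$
Two integrations by parts give $|f_\vartheta'(x)|\le C_f/(1+x^2)$. Hence, for probability measures $P_1,P_2$,
$$\Big|\int f\,d(P_1-P_2)\Big|\le C_f'\sup_J|P_1(J)-P_2(J)|.\tag{9}$$

The map $T(y,v)=(y+\lambda,\ v-\lambda y-\lambda^2/2+s)$ preserves area and adds $s$ to $v+y^2/2$. Let $\mu'$ be the image of $e^{t+s}\mu$ under $(\alpha T)^{-1}$. In these coordinates $H'$ is $H_+$, and the original halfplane is $\{v\ge\lambda y+\lambda^2/2-s\}$. Both contain $Q=[-1,1]\times[6,7]$. For $f$ supported in $Q$, (9) gives
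$$\int f\,d\mu'=\int fe^{p_0}+O_f(\varepsilon),\qquad p_0=-\log\sqrt{2\pi}-v-y^2/2.\tag{10}$$
In particular, $m=\mu'(H_+)$ is positive.

Suppose for the moment that $m\le2$. Then $H'$ has level at least $t-3$, so it has $\varepsilon$-charts. For any such chart $\alpha'$, the map $\alpha'^{-1}\alpha T$ preserves $H_+$. It thus has the form $(b_1y+b_2v+b_3,\ b_4v)$ with $b_1,b_4>0$. By (9), equation (10) also holds with $p_0$ replaced by
$$p=\log(mb_1b_4/\sqrt{2\pi})-b_4v-(b_1y+b_2v+b_3)^2/2.$$

Fix a nonzero smooth $f_0\ge0$ supported in $Q$. On the space of polynomials of degree at most two, the function $p\mapsto\int f_0e^p$ has a positive definite Hessian. Its gradient is therefore a diffeomorphism onto an open set. Taking for $f$ the products of $f_0$ with the six monomials shows that the gradients at $p$ and $p_0$ differ by $O(\varepsilon)$. So $p=p_0+O(\varepsilon)$ if $\varepsilon_*$ is small.

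Compare in turn the coefficients of $y^2$, $yv$, $y$, $v$ and $1$. This gives $b_1,b_4,m=1+O(\varepsilon)$ and $b_2,b_3=O(\varepsilon)$, which are the assertions of the lemma.

Finally, $m$ is continuous in $(\lambda,s)$, because lines have zero mass. It equals $1$ at $(0,0)$, and we have just shown that it cannot equal $2$. Hence $m<2$ on the whole square. □

**Proof of Lemma 2.** By Lemma 1 and monotonicity, any halfplane with normal $\xi_\lambda$ and level $n+s$, $0\le s\le1$, is of the form $H'$ with parameter $s+O(\varepsilon_n)$. So (4) applies to its $\varepsilon_n$-charts, and the first formula in (5) holds for these $s$.

Now choose charts in $\mathcal C_{n+k}$, $k\ge0$, with normal direction $\xi_\lambda$. By (4), their vectors $\xi$ equal $e^{O((k+1)\varepsilon_n)}\xi_\lambda$. Adding the successive increments of the quantile gives
$$q_{n+s}(\xi_\lambda)=\xi_\lambda^\top z_0+\lambda^2/2+s+O(\varepsilon_ne^{s/2}),\qquad s\ge0.$$
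Integrability and (5) follow from the definition of $h_t$.

By (5), $\dot h_{n+1}/\dot h_n\to1$ uniformly, and $|q_t-h_n|\le2\dot h_n$ for $n\le t\le n+1$. If $h_{n_0}>0$, then for each fixed $k$ and large $n$,
$$h_n\ge\dot h_{n-1}+\dots+\dot h_{n-k}\ge k\dot h_n/2.$$
The last assertions follow. □

**Proof of Lemma 3.** *Construction.* Start from any $\alpha_0\in\mathcal C_n$. Given $\alpha_j$, with data $\xi^j,\eta^j,w_j$, choose $\alpha_{j+1}\in\mathcal C_n$ with normal direction $\xi^j_1$. The directions of $\xi^j_\lambda$, $0\le\lambda<1$, form consecutive arcs $I_j$. They all turn in the same sense, with
$$|d\vartheta/d\lambda|=1/(w_j|\xi^j_\lambda|^2).\tag{11}$$
The arcs cannot converge to a direction. Otherwise (4), applied to a chart in that direction, would bound $\xi^j,\eta^j,w_j$, and (11) would bound the lengths $|I_j|$ from below.

Let $N$ be the least integer such that $I_0,\dots,I_{N-1}$ cover the circle. They cover each point at most twice. Shortening the last arc gives a partition into arcs $I_j'$ with parameter ranges $[0,\lambda_j)$, where $\lambda_j=1$ for $j<N-1$. On $I_j'$ put
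$$w=w_j,\qquad r=w_j^2|\xi^j_\lambda|^3.$$
By (5) and (4), $\dot h_n(\xi^j_\lambda)=1+O(\varepsilon)$ and $w_{j+1}/w_j=1+O(\varepsilon)$. This proves (6).

*Bounds on $N$.* Let $\ell$ be the linear form with $\ell(\xi^0)=1$ and $\ell(\eta^0)=0$, and put $s_j=\ell(\eta^j)/\ell(\xi^j)$. As long as $|s_j|\le\sqrt\varepsilon$, (4) shows that $\ell(\xi^{j+1})$ stays positive and
$$s_{j+1}=\frac{s_j}{1+s_j}+O(\varepsilon)=s_j+O(\varepsilon).$$
So $\ell$ is positive on the first $c\varepsilon^{-1/2}$ arcs, which therefore do not cover the circle. Hence $N\ge c\varepsilon^{-1/2}$.

Let $B_n$ be the supremum of $w|\xi|^2$ over $\mathcal C_n$. It is finite by (4) and the finite covering. Also by (4), $w_j|\xi^j_\lambda|^2\le2B_n$ and $B_{n+1}\le(1+C\varepsilon_n)B_n$. By (11), $N-1\le4\pi B_n$. This gives the upper bound on $N_n$.

*Proof of (7).* The function $G(\lambda)=h_n(\xi^j_\lambda)$ is convex. By (5), it differs from $\lambda^2/2$ plus an affine function by $O(\varepsilon)$ on $[-2,2]$. Difference quotients of step $\sqrt\varepsilon$ show that its one-sided derivatives satisfy
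$$G'(\lambda)=\text{const}+\lambda+O(\sqrt\varepsilon),\qquad0\le\lambda\le1.$$
Now $G'(\lambda)=\eta^{j\top}z$, where $z$ is the boundary point with normal $\xi^j_\lambda$, and $dz$ is orthogonal to $\xi^j_\lambda$. Together with (11), this gives
$$dS_n=w_j|\xi^j_\lambda|\,dG'(\lambda),\qquad r\,d\vartheta=w_j|\xi^j_\lambda|\,d\lambda.\tag{12}$$
Put $m_j=\max_{0\le\lambda\le1}|\xi^j_\lambda|$. The function $\lambda\mapsto f(\xi^j_\lambda)$ has supremum and variation at most $Cm_j\|f\|_L$. Integrating by parts, the contribution of $I_j'$ to (7) is $O(\sqrt\varepsilon\,w_jm_j\|f\|_L)$.

Since $\int_0^1|\xi^j_\lambda|\,d\lambda\ge m_j/4$, the same computation on $I_j$ with $f=1$ gives $S_n(I_j)\ge w_jm_j/5$. Hence $\sum w_jm_j\le10L_n$, and (7) follows.

*Proof of (8).* By (11), $|I_j|\ge1/(w_jm_j^2)$, so $w_j\le25S_n(I_j)^2|I_j|$. Hölder's inequality gives $\sum w_j^{1/3}\le CL_n^{2/3}$. The numbers $w_j$ are unchanged by linear maps of determinant one. By John's theorem, such a map achieves $L_n\le C\sqrt{A_n}$. Thus
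$$\sum w_j^{1/3}\le CA_n^{1/3},\qquad\sum w_j\le CW^{2/3}A_n^{1/3}.$$
At least $c\min(N,1/\varepsilon)$ of the $w_j$ exceed $W/2$. Therefore $(W/A_n)^{1/3}\le C(N^{-1}+\varepsilon)$.

By the symmetry of mixed areas, $A_{n+1}-A_n=\frac12\int\dot h_n\,d(S_n+S_{n+1})$. The estimate for $G'$ and the first identity in (12) also hold for $h_{n+1}$, with the same charts. Since $w_{N-1}\le2w_{N-2}$, we obtain
$$A_{n+1}-A_n=\sum_jw_j\{\lambda_j+O(\sqrt\varepsilon)\}=(1+O(\sqrt\varepsilon))\int(wr)^{2/3}d\vartheta.$$
By the preceding bounds this is $O(\varepsilon A_n)$, so taking logarithms gives (8). □

**Proof of Theorem 1.** We may take $d=2$. Since $\Delta$ is nonincreasing, the result is trivial unless $\Delta(t)\to0$. Take $\varepsilon_n=\Delta(n-3)+e^{-n}$ and $s_n=\sum_{3\le k<n}\varepsilon_k$.

The two bounds on $N_n$ in Lemma 3 give $\varepsilon_n\ge c_Ze^{-C_1s_n}$ for large $n$, with $c_Z>0$ and $C_1$ absolute. Hence
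$$e^{C_1s_{n+1}}-e^{C_1s_n}\ge C_1\varepsilon_ne^{C_1s_n}\ge C_1c_Z.$$
So $s_n\ge C_1^{-1}\log n-O_Z(1)$. Since $s_n\le\int_0^n\Delta+O(1)$, the theorem holds with $c_0=1/C_1$. □

**Proof of Lemma 4.** Otherwise there are bodies $K_i$ in John position with $D(K_i)\ge\tau$ and $\sigma_i(f)-\sigma_i^*(f)\to0$ uniformly over $\|f\|_L\le1$. Along a subsequence, $K_i\to K$ and $A_i/A_i^*\to k\in[0,\infty)$. The length measures then converge weakly. Testing with $fh_i^2$ gives $h^3dS=k\,d\vartheta$.

Since $\int h\,dS=2A>0$, we have $k>0$. So $A_i^*$ is bounded, and $\int h^{-2}<\infty$ by Fatou's lemma. As $h$ is Lipschitz, it is positive. Therefore $h$ is a smooth solution of Petty's equation $h''+h=kh^{-3}$. Differentiation gives $(h^2)'''+4(h^2)'=0$, so $K$ is a centered ellipse. This contradicts $D(K_i)\ge\tau$. □

**Proof of Theorem 2.** Take $\varepsilon_n=\Delta(n-3)+e^{-n}$. In Steps 1–3, $d=2$ and the origin is any interior point of some $K_{n_0}$. This is allowed because the assumptions are translation invariant. By (8), $a_n\to0$. Since $Z$ is unbounded, $A_n\to\infty$, that is, $\sum a_n=\infty$.

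*Step 1: a common form of the assumptions.* There is a summable sequence $b_n\ge0$ such that
$$\varepsilon_n^2\le o(a_n)+b_n.\tag{13}$$
Under (a), take $b_n=\varepsilon_n^2$. Under (b), Lemma 2 gives $\dot h_n\sim\psi_{n-3}$ and $q_{n-3}\sim h_n$, uniformly. Thus $\dot h_n\ge\omega(n-3)h_n/2$ for large $n$, and so $a_n\ge\omega(n-3)/2$. Take $b_n=2e^{-2n}$.

*Step 2: the area product decreases.* Let $p_n=\log(A_nA_n^*/\pi^2)$, which is invariant under linear maps. John position shows that $p_n$ is bounded below by an absolute constant. Moreover,
$$|p_n|\le2D(K_n),\qquad p_{n+1}-p_n=a_n-a_n^*,\qquad a_n^*:=\log(A_n^*/A_{n+1}^*)\ge0.$$
Fix $\tau>0$. We claim that there are $c_1,C_2>0$, depending on $\tau$, such that for large $n$,
$$D(K_n)\ge\tau\quad\Longrightarrow\quad p_{n+1}-p_n\le-c_1a_n+C_2b_n.\tag{14}$$
Put $K_n$ in John position, and let $\zeta>0$ be small in terms of $\tau$.

Suppose first that $N\varepsilon\le\zeta$. Let $\tilde\sigma$ be the probability measure proportional to $h_nr\,d\vartheta$. By (7),
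$$\int h_nr\,d\vartheta=2A_n+O(\sqrt\varepsilon),\qquad|\tilde\sigma(f)-\sigma(f)|\le C\sqrt\varepsilon\|f\|_L.$$
By Lemma 4, the $L^1$ distance between $\tilde\sigma$ and $\sigma^*$ is at least $c_\tau/2$ for large $n$.

Put $\kappa=h_n^{-1}r^{-1/3}$. From (6), (8) and $\dot h_n/h_n\to0$ we get, for large $n$,
$$a_n=(2+O(\zeta))W^{2/3}\tilde\sigma(\kappa),\qquad a_n^*=\frac{1+O(\zeta)}{A_n^*}\int\frac{\dot h_n}{h_n^3}d\vartheta=(2+O(\zeta))W^{2/3}\sigma^*(\kappa).$$
The density $F=d\sigma^*/d\tilde\sigma$ is proportional to $\kappa^3$, and $\tilde\sigma(F^{1/3})\le1$. The inequalities of Jensen and Pinsker give
$$\frac{\sigma^*(\kappa)}{\tilde\sigma(\kappa)}\ge\sigma^*(F^{1/3})\ge1+\tfrac13\sigma^*(\log F)\ge1+\frac{c_\tau^2}{24}.$$
For small $\zeta$, it follows that $a_n^*\ge(1+c_1)a_n$, and (14) holds.

Suppose now that $N\varepsilon>\zeta$. By (8), $a_n\le C\zeta^{-2}\varepsilon_n^2$. By (13), $a_n\le2C\zeta^{-2}b_n$ for large $n$. Since $p_{n+1}-p_n\le a_n$, (14) holds again.

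*Step 3: $D(K_n)\to0$.* Call $n$ good if $D(K_n)<\tau$. There are infinitely many good indices, since otherwise (14) would give $p_n\to-\infty$. Let $k<l$ be consecutive good indices. By (14), for $k\le n\le m\le l$,
$$p_m-p_n\le-c_1\log(A_m/A_n)+o(1),\qquad k\to\infty.\tag{15}$$
Hence $p_l-o(1)\le p_n\le p_k+o(1)$, and $\limsup|p_n|\le2\tau$. As $\tau$ is arbitrary, $p_n\to0$. Returning to (15), we get $A_l/A_k\to1$.

Let $k\le n\le l$, and choose coordinates in which $K_k$ lies between the centered discs of radii $1$ and $e^\tau$. Suppose that $z\in K_n$ satisfies $u^\top z\ge(1+s)h_k(u)$ for a unit vector $u$ and some $s>0$. Consider the triangle with apex $z$ whose base is the diameter of the unit disc orthogonal to $u$. It lies in $K_n$, and its part outside $K_k$ has area at least $s^2/(1+s)^2$. Since $A_n-A_k\to0$ in these coordinates, $K_k\subset K_n\subset(1+o(1))K_k$. Hence $\limsup D(K_n)\le\tau$, and so $D(K_n)\to0$.

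*Step 4: every portfolio is unbounded.* Let $d=2$, with the original origin. Step 3 applies with the origin moved to any interior point $z$ of $K_1$. It gives
$$h_n(u)-u^\top z\sim h_n(-u)+u^\top z.$$
If $h_n(u)$ had a finite limit, so would $h_n(-u)$, and $u^\top z$ would be the same for all such $z$. This is impossible, so $h_n(u)\to\infty$ for every $u\ne0$.

For general $d$, each $u$ lies in a plane containing an unbounded portfolio, so the same conclusion holds. By Dini's theorem it holds uniformly on the unit sphere. In particular, the original origin is interior to some $K_{n_0}$.

*Step 5: conclusion.* Apply Steps 1–3 to the orthogonal projections of $Z$ on all planes, with the same $\varepsilon_n$ and $b_n$. Projection does not decrease $\omega$, so (13) and (14) are uniform over planes. For each fixed $m$, the quantities $p_m$ and $A_m$ are bounded over planes, while $A_n\to\infty$ uniformly. The first good index after $m$ is therefore bounded over planes. So Step 3 is uniform too. Consequently, uniformly in $u,v$,
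$$h_n(-u)\sim h_n(u),\qquad h_n(u+v)^2+h_n(u-v)^2=(2+o(1))\{h_n(u)^2+h_n(v)^2\}.$$
By John's theorem, linear changes of variables place the norms $h_n(u)+h_n(-u)$ between $|u|$ and $\sqrt d\,|u|$. They then form a relatively compact family. Every limit is a norm satisfying the parallelogram law, and hence is Euclidean. This proves (3) for $h_n$, and Lemma 2 transfers it to $q_t$. □

**Proof of Theorem 3.** First let $d=2$. Since $\Delta\le1$, Theorem 2(a) applies, so $D(K_n)\to0$. We keep the same $\varepsilon_n$, which now satisfies $\sum\varepsilon_n^{3/2}<\infty$.

Let $R(K)$ be the perimeter of $K$ divided by $2\pi$. Put
$$R_n=\min_{\det T=1}R(TK_n),\qquad\Lambda_n=\log(\pi R_n^2/A_n).$$
Then $0\le\Lambda_n\le2D(K_n)\to0$. For any minimizers $T_n$, the bodies $T_nK_n/R_n$ are close to centered ellipses whose isoperimetric ratio tends to one. They therefore converge to the unit disc. It remains to choose a convergent sequence $T_n$.

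*Step 1: the change of $T_n$.* Given $T_n$, use the coordinates $T_nz/R_n$, and denote the mean over the circle by a bar. Then $\overline{h_n}=1$ and $A_n=\pi e^{-\Lambda_n}$. Put
$$m=\overline{\dot h_n},\qquad\gamma_n=\big|\overline{e^{2i\vartheta}\dot h_n}\big|\le m.$$
By Lemma 2, $m\to0$.

Let $B$ be symmetric with eigenvalues $\pm1$. For a convex body $K$, differentiation of
$$\ell(b)=R(e^{bB}K)=\frac1{2\pi}\int|e^{bB}e_{\vartheta+\pi/2}|\,dS$$
gives $\ell''\ge\ell$ and $\ell'(0)=\frac1{2\pi}\int\cos(2\vartheta-\vartheta_0)\,dS$. The angle $\vartheta_0$ takes all values as $B$ varies.

For $K=K_n$, minimality gives $\int e^{2i\vartheta}dS_n=0$. For $K=K_{n+1}$, the relation $S=h+h''$ then gives $|\ell'(0)|\le3\gamma_n$, while $\ell\ge1$ by inclusion. By the polar decomposition, we may thus take
$$T_{n+1}=e^{bB}T_n,\qquad|b|\le3\gamma_n,$$
and $R_{n+1}/R_n\ge1+m-9\gamma_n^2$. Hence
$$\Lambda_{n+1}-\Lambda_n\ge2m-Cm^2-a_n.\tag{16}$$
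We shall prove that, for large $n$,
$$\Lambda_{n+1}-\Lambda_n\ge\gamma_n/5-C\varepsilon_n^{3/2}.\tag{17}$$
Since $\Lambda_n$ is bounded, this gives $\sum\gamma_n<\infty$, so $T_n$ converges.

*Step 2: reduction to the exact flow.* If $m\ge a_n$, then (16) gives (17) directly. If $m<a_n$ and $N\varepsilon>1$, then $\gamma_n\le m<a_n\le C\varepsilon^2$ by (8), and (17) holds again.

Assume therefore that $m<a_n$ and $N\varepsilon\le1$. Put $k=W^{2/3}$. By (8), the numbers $m$, $a_n$ and $k$ are $O(N^{-2})$, and hence $O(\varepsilon)$. By (7), $\bar r=1+O(\sqrt\varepsilon)$. Replace $r$ by $r/\bar r$, which preserves (7).

As $\sqrt\varepsilon\le CN\varepsilon$, all error factors in (6) and (8) are $e^{O(N\varepsilon)}$. On quantities of order $N^{-2}$ they cost $O(\varepsilon/N)=O(\varepsilon^{3/2})$. Since $\overline{r^{2/3}}\le1$, we get
$$\overline{|\dot h_n-kr^{-1/3}|}\le C\varepsilon^{3/2},\qquad a_n\le2ke^{\Lambda_n}+C\varepsilon^{3/2}.$$
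Let $\phi(x)=x^{-1/3}-1+(x-1)/3\ge0$ and $M=\overline{\phi(r)}=\overline{r^{-1/3}}-1$. By (7), $\overline{e^{2i\vartheta}r}=O(\sqrt\varepsilon)$. Therefore
$$\gamma_n\le kM+C\varepsilon^{3/2},\qquad\Lambda_{n+1}-\Lambda_n\ge2k\{M-(e^{\Lambda_n}-1)\}-C\varepsilon^{3/2}.\tag{18}$$

*Step 3: a spectral gap.* For a measure or function $f$ with normalized Fourier coefficients $\hat f_j$, put
$$\mathcal Q(f)=\sum_{|j|\ge3}\frac{|\hat f_j|^2}{j^2-1}.$$
The second coefficient of $S_n$ vanishes, so Parseval's formula for the area gives $1-e^{-\Lambda_n}=\mathcal Q(S_n)$. The kernel $\sum_{|j|\ge3}e^{ij\vartheta}/(j^2-1)$ is Lipschitz. Applying (7) twice yields
$$\mathcal Q(S_n)=\mathcal Q(r-1)+O(\sqrt\varepsilon).$$

Since $\phi''(x)=\frac49x^{-7/3}$, we have $\phi(x)\ge(x-1)^2/6$ for $0<x\le1.1$, and $\phi(x)\ge c(x-1)$ for $x>1.1$. Split $r-1=f_1+f_2$ according to these two ranges of $r$. Then $\overline{f_1^2}\le6M$ and $\overline{|f_2|}\le CM$. As $j^2-1\ge8$,
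$$\mathcal Q(r-1)^{1/2}\le(3M/4)^{1/2}+CM.$$
If $M$ is below a suitable absolute constant, this gives $1-e^{-\Lambda_n}\le0.8M+C\sqrt\varepsilon$. Otherwise the same inequality holds for large $n$, because $\Lambda_n\to0$. Hence $e^{\Lambda_n}-1\le0.9M+C\sqrt\varepsilon$ for large $n$. Substituting in (18) and using $k\le C\varepsilon$ proves (17).

*Step 4: general $d$.* By the planar result, $h_n(u)/h_n(e_1)$ converges for every $u$, where $e_1$ is the first basis vector. The square of the limit is a positive definite quadratic form on every plane, and hence on $\mathbb R^d$ by the parallelogram law. Convexity makes the convergence uniform on the unit sphere, and Lemma 2 transfers it to $q_t$. □

**Proof of Proposition 1.** Constants may now depend on the density. Let $x=\min_H\nu$, attained at $z_0\in\partial H$. As $\mu(H)\to0$, $x$ tends uniformly to $\infty$, or to $1$ on line 4. Put
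$$\psi=1/g'(x),\qquad\varrho=\sqrt{\psi/x},\qquad\ell=\log^2g(x).$$
Then $\varrho^2\asymp g(x)^{-1}$ on lines 1 and 3, $\varrho^2\asymp g(x)^{-2/3}$ on line 2, and $\varrho^2\asymp g(x)^{-2}$ on line 4. For $0\le s\le\ell^2$,
$$g(x+\psi s)=g(x)+s+O(\chi s^2),$$
where $\chi=g(x)^{-2/3}$ on line 2 and $\chi=g(x)^{-1}$ otherwise.

Let $\nu_x(z)=\nu(xz)/x$. Except on line 2, this equals $\nu$. On line 2 it is within $O(1/\log x)$, in $C^4$ on fixed annuli, of the Euclidean norm $|\operatorname{diag}(2,1,\dots,1)\mathcal R(\log\log x)z|$. In all cases the relevant level sets are thus convex, with rescaled curvatures bounded above and below.

Take derivatives of $\nu_x$ at $z_0/x$. Choose a linear map $P:\mathbb R^{d-1}\to\ker\nu_x'$ with $\nu_x''(Py,Py)=|y|^2$, and the multiple $b$ of $z_0$ with $\nu_x'(b)=1$. The map
$$\alpha(y,v)=z_0+x(\varrho Py+\varrho^2vb)$$
sends $H_+$ onto $H$, and its Jacobian is of order $x^d\varrho^{d+1}$. On $\Omega=\{v\ge0,\ |y|+v\le\ell\}$, Taylor's formula gives
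$$\frac{\nu(\alpha(y,v))-x}\psi=v+\frac{|y|^2}2+\varrho\Big\{v\,\nu_x''(Py,b)+\tfrac16\nu_x'''(Py,Py,Py)\Big\}+O\big(\varrho^2(1+|y|+v)^4\big).$$
For a Euclidean norm, the term in braces vanishes by the symmetry $y\mapsto-y$. On line 2 its coefficients are therefore $O(1/\log x)$. It follows that on $\Omega$,
$$g(\nu(\alpha(y,v)))-g(x)=v+|y|^2/2+O\big(g(x)^{-a}(1+|y|+v)^4\big),\tag{19}$$
with $a=1,\ 2/3,\ 1/2,\ 1$ on lines 1–4 respectively.

The left side of (19) exceeds $\ell/2$ where $|y|+v=\ell$. By convexity of the level sets, it does so on all of $H_+\setminus\Omega$. Since $g^{-1}(g(x)+s)\le Cxe^{s/(2d)}$,
$$\int_{g(\nu)\ge g(x)+\ell/2}e^{-g(\nu)}\le Ce^{-g(x)}\int_{\ell/2}^\infty e^{-s}\{g^{-1}(g(x)+s)\}^d\,ds\le Cx^de^{-g(x)-\ell/4}.$$
Relative to $x^d\varrho^{d+1}e^{-g(x)}$, this is smaller than any power of $1/g(x)$. Exponentiating (19) and integrating now gives a total variation error $O(g(x)^{-a})$. It also shows that the level of $H$ is
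$$t=g(x)-\log(x^d\varrho^{d+1})+O(1)\sim g(x).$$
This proves the rates.

The function $g(x)-\log(x^d\varrho^{d+1})$ has derivative equivalent to $1/\psi$. So the values of $x$ for halfspaces of the same level differ by $O(\psi)=o(x)$, which proves the statement on $q_t$. Finally, on line 3, apply (5) to planar projections of the maps $\alpha$. This gives $\psi_t(u)\asymp\psi|u|$, and hence $\omega(t)\asymp\psi/x\asymp1/t$. □

## References

[1] Abdous, B., Fougères, A.-L. and Ghoudi, K. (2005). Extreme behaviour for bivariate elliptical distributions. *Canad. J. Statist.* **33** 317–334.

[2] Abdous, B., Fougères, A.-L., Ghoudi, K. and Soulier, P. (2008). Estimation of bivariate excess probabilities for elliptical models. *Bernoulli* **14** 1065–1088.

[3] Andrews, B. (1996). Contraction of convex hypersurfaces by their affine normal. *J. Differential Geom.* **43** 207–230.

[4] Balkema, G. and Embrechts, P. (2007). *High Risk Scenarios and Extremes: A Geometric Approach*. Zürich: European Mathematical Society.

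[5] Berman, S.M. (1992). *Sojourns and Extremes of Stochastic Processes*. Pacific Grove: Wadsworth & Brooks/Cole.

[6] Chen, S. (2013). Classifying convex compact ancient solutions to the affine curve shortening flow. arXiv:1303.0301.

[7] Eddy, W.F. and Gale, J.D. (1981). The convex hull of a spherically symmetric sample. *Adv. in Appl. Probab.* **13** 751–763.

[8] Fougères, A.-L. and Soulier, P. (2009). Limit conditional distributions for bivariate vectors with polar representation. arXiv:0904.0580.

[9] Heffernan, J.E. and Tawn, J.A. (2004). A conditional approach for multivariate extreme values. *J. Roy. Statist. Soc. Ser. B* **66** 497–546.

[10] Ivaki, M.N. (2014). Classification of compact convex ancient solutions of the planar affine normal flow. arXiv:1411.5270.

[11] Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* **25** 1998–2017.

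[12] Loftin, J. and Tsui, M.-P. (2008). Ancient solutions of the affine normal flow. *J. Differential Geom.* **78** 113–162.

[13] Lugrin, T., Davison, A.C. and Tawn, J.A. (2019). Penultimate analysis of the conditional multivariate extremes tail model. arXiv:1902.06972.

[14] Petty, C.M. (1985). Affine isoperimetric problems. *Ann. New York Acad. Sci.* **440** 113–127.

[15] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge: Cambridge Univ. Press.
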